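# A Sharp Approximation Threshold for Secondary Safety Control under State-Dependent Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design of a secondary controller that keeps a system in an ellipsoidal safe set when the attack power is bounded by a quadratic function of the state. Lin, Chong and Murguia reduce the search for a controller and an invariant ellipsoid to linear matrix inequalities (LMIs), for fixed scalar multipliers. They require a sign condition, which says that the attack budget never falls below its value at the origin. We determine what can be achieved without it. Suppose that on the safe set the budget stays above a fraction $1-\theta$ of that value, where $0<\theta<1$. For systems with sector bounded nonlinearities, enlarging the attack set until the sign condition holds retains a fraction $1-\theta$ of the largest attack power that the ellipsoidal conditions certify. Our main result is that guaranteeing any larger constant fraction is NP-hard. This holds for stable linear plants with all states measured, even if the design may use arbitrary nonlinear controllers and any method of verification. For an arbitrarily small rank-one violation of the sign condition, hardness persists with a relative gap of order $\theta/n$, where $n$ is the state dimension.

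## 1 Introduction

An attacker who wants to remain undetected cannot inject arbitrary signals into a control system [19]. A monitor compares a quadratic function of the available signals with a threshold, and the attack has to stay below that threshold [15]. The set of admissible attacks therefore depends on the state. A defender then has two options: to reject the attack, or to steer the state to where little room is left for it.

Lin, Chong and Murguia [14] consider a plant with sector bounded nonlinearities that is stabilized by a primary controller. They add a *secondary controller*, which uses secured sensors and actuators, and certify safety by an invariant ellipsoid. After completing a square, their attack model reads $|w|^2\le 1+\zeta^\top\mathcal Q\zeta$, where $\zeta$ is the state and $w$ is the normalized attack. The synthesis conditions are convex, for fixed multipliers, under the sign condition $\mathcal Q\succeq0$.

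This condition excludes the defender's second option. It fails for the simple monitor $|w|^2+|R\zeta|^2\le1$ with $R\neq0$. Remark 5 of [14] describes the condition as being without loss of generality, because the attack set can be enlarged until it holds. The enlargement does preserve the validity of a safety guarantee, but it can make a feasible design problem infeasible. We ask how much is lost, and whether a better method can recover it.

Our contributions are the following. Throughout, the budget $1+\zeta^\top\mathcal Q\zeta$ is at least $1-\theta>0$ on the safe set.

1. A suitable enlargement retains a fraction $1-\theta$ of the largest certified attack power (Proposition 1), and this loss does occur (Section 4).
2. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a larger constant fraction, whatever controller or safety proof it uses (Theorem 1 and Corollary 1). Letting $\theta\to1$ rules out every constant fraction if the budget is only known to be positive.
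3. Matching the certified attack level remains NP-hard when $\mathcal Q$ has rank one and $\theta$ is an arbitrarily small positive constant (Theorem 2).

These results relate to earlier work as follows.

1. Synthesis against stealthy attacks is treated in [1, 12, 15] through convex sufficient conditions or iterative schemes. Semidefinite programmes for the analysis of a given closed loop are developed in [2]. These works provide algorithms. We are not aware of an earlier approximation threshold for the synthesis problem studied here.
2. Bilinear matrix inequalities are NP-hard [20], as are bounded static output feedback and several decentralized and simultaneous stabilization problems [5]. Obstructions to exact LMI reformulations are studied in [13]. Such results concern a given system of inequalities or a restricted class of controllers. In our negative instances, *no input signal at all* keeps the system safe.
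3. Our starting point is the hardness of maximizing a Euclidean norm over a polytope, due to Brieden [6] and building on Bellare and Rogaway [4]. Lemma 1 is a variant of their results, and its encoding of labels by linear constraints follows [7, 11]. We also use the classical averaging correction to a Lyapunov function; see [17] for averaging. The new ingredient is a plant that forces every safe controller to commit to one vector, and for which a single ellipsoid is nearly exact.

Section 2 formulates the problem and Section 3 contains the results. Section 4 gives two examples, and Section 5 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms of a vector. For a square matrix, $\mathrm{He}(A)=A+A^\top$. For $P\succeq0$, $\mathcal E(P)=\{x: x^\top Px\le1\}$. The imaginary unit is $\mathrm i$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, so all systems and quadratic forms below are real.

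## 2 Problem formulation

### 2.1 System description

The plant and the primary controller together form the system

$$\dot\zeta=A\zeta+G\phi(H\zeta)+Ba+B_su,\qquad y=C\zeta. \tag{1}$$

Here $\zeta\in\mathbb R^n$ is the state, $a$ is the attack, $u$ is the secured input and $y$ is the secured measurement. A linear secondary controller has the form

$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi+D_cy. \tag{2}$$

It is *static* if $\xi$ is absent.

**Assumption 1.** The function $\phi$ is locally Lipschitz. For given matrices $S_1,S_2$ and $\mathcal V\succ0$, the quadratic form

$$\psi(\zeta,\phi)=(\phi-S_1H\zeta)^\top\mathcal V(\phi-S_2H\zeta)$$

satisfies $\psi(\zeta,\phi(H\zeta))\le0$ for all $\zeta$.

For linear systems, $\phi$ and $\psi$ are omitted.

### 2.2 Safe sets and attack signals

The safe set is $\mathcal E(\Xi)$, with $\Xi\succeq0$. The attack model of [14] is

$$\zeta^\top Q_1\zeta+2\zeta^\top Q_2a+a^\top Q_3a\le1,\qquad Q_3\succ0.$$

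Put $w=Q_3^{1/2}(a+Q_3^{-1}Q_2^\top\zeta)$ and $\mathcal Q=Q_2Q_3^{-1}Q_2^\top-Q_1$. The model is then the case $\gamma=1$ of

$$|w|^2\le\gamma^2\,(1+\zeta^\top\mathcal Q\zeta). \tag{3}$$

We call $\gamma>0$ the attack *level* and $\gamma^2$ the attack *power*. Maximizing $\gamma$ is a one-parameter version of [14, Example 1]. In place of $\mathcal Q\succeq0$ we assume the following.

**Assumption 2.** For a rational $\theta\in(0,1)$, we have $\mathcal Q\succeq-\theta\,\Xi$.

**Remark 1.** By homogeneity, Assumption 2 holds exactly when $1+\zeta^\top\mathcal Q\zeta\ge1-\theta$ on the safe set. Admissible attacks therefore exist at every safe state. A controller cannot obtain safety vacuously by making the attack set empty.

**Definition 1.** The level $\gamma$ is *certified* if there are a controller (2), a positive definite quadratic form $V(\zeta,\xi)$, and constants $\alpha>0$ and $\beta\ge0$ such that $V(\zeta,\xi)\ge\zeta^\top\Xi\zeta$ and

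$$\dot V+\alpha\big(V+\zeta^\top\mathcal Q\zeta-\gamma^{-2}|w|^2\big)-\beta\psi<0 \tag{4}$$

for all $(\zeta,\xi,\phi,w)\ne0$. Here $\dot V$ is taken along (1)–(2), with $\phi$ treated as a free variable. We denote by $\Gamma(\mathcal Q)$ the supremum of the certified powers, or zero if there are none.

Along admissible trajectories, (4) gives $\dot V\le\alpha(1-V)$. Hence $\{V\le1\}$ is invariant and projects into the safe set. Condition (4) is the strict $\mathcal S$-procedure inequality behind [14, Theorem 1]. That inequality uses two multipliers $\alpha_1>\alpha_2$, and strictness allows them to be merged into one.

**Remark 2.** We recall where the sign condition enters. Set

$$\begin{aligned}
A_0&=A+\tfrac12G(S_1+S_2)H-BQ_3^{-1}Q_2^\top+\tfrac\alpha2I,\\
\Omega_B&=\gamma^2\alpha^{-1}BQ_3^{-1}B^\top+\beta^{-1}G\mathcal V^{-1}G^\top,\\
\Omega_Q&=\alpha\mathcal Q+\tfrac\beta4H^\top(S_2-S_1)^\top\mathcal V(S_2-S_1)H.
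\end{aligned}$$

Let $W_1$ and $W_2$ be bases of $\ker B_s^\top$ and $\ker C$. As in [14], the projection lemma [9] turns Definition 1 into

$$\begin{gathered}
W_1^\top\big(\mathrm{He}(A_0X)+\Omega_B+X\Omega_QX\big)W_1\prec0,\\
W_2^\top\big(\mathrm{He}(YA_0)+\Omega_Q+Y\Omega_BY\big)W_2\prec0,\\
\begin{bmatrix}X&I\\ I&Y\end{bmatrix}\succeq0,\qquad X\Xi X\preceq X.
\end{gathered}\tag{5}$$

If $\mathcal Q\succeq0$ and the multipliers are fixed, Schur complements [8] make these conditions LMIs. Otherwise the term $X\Omega_QX$ can be nonconvex. The same restriction on the output weight appears in quadratic performance synthesis [18].

The absence of a certificate does not show that a system is unsafe. Our lower bounds use a stronger property.

**Definition 2.** The level $\gamma$ is *indefensible* if there is an attack law $a(t,\zeta)$ on $[0,\infty)\times\mathcal E(\Xi)$, continuous and locally Lipschitz in $\zeta$, with two properties:

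- it satisfies (3);
- under this law, no locally integrable input $u(\cdot)$ keeps the solution of (1) from $\zeta(0)=0$ in $\mathcal E(\Xi)$ for all $t\ge0$.

An indefensible level defeats nonlinear, time-varying and switching controllers, even if they know the attack law. In particular, it is not certified. Every level below a certified one is certified, and every level above an indefensible one is indefensible.

**Definition 3.** Let $0<\rho\le1$. A *$\rho$-test* receives the system data and a level $\gamma$. It must accept if $\gamma$ is certified, and it must reject if $\sqrt\rho\,\gamma$ is indefensible.

Consider any design method that never returns an unsafe controller, and that succeeds at power $\rho\gamma^2$ whenever $\gamma$ is certified. Such a method gives a $\rho$-test. We address two problems.

(I) Find the fraction $\rho$ obtained by enforcing the sign condition.

(II) Decide whether a polynomial-time method can obtain a larger fraction.

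## 3 Main results on the limits of secondary controller synthesis

We begin with the combinatorial fact used in the reductions.

**Lemma 1.** Fix $\delta\in(0,1)$. Given a rational basis of a subspace $\mathcal U\subseteq\mathbb R^N$, with $N\ge1/\delta$, it is NP-hard to distinguish between the following cases:

(a) $\mathcal U$ contains a vector in $\{-1,1\}^N$;

(b) every $k\in\mathcal U$ satisfies $|k|^2\le\delta N\|k\|_\infty^2$.

**Proof.** A Label Cover instance is a bipartite graph without isolated vertices, with a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(e_-,e_+)$. A labelling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ sends the label of $e_-$ to the label of $e_+$. By the PCP theorem [3] and parallel repetition [16], there is a finite alphabet $\Sigma$, depending only on $\delta$, for which it is NP-hard to distinguish these cases: some labelling satisfies all edges, or every labelling satisfies at most a fraction $\delta/2$.

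Give each vertex a vector $b\in\mathbb R^\Sigma$, subject to the linear equations

$$b_{e_+}(l')=\sum_{l:\ \pi_e(l)=l'}b_{e_-}(l)\qquad\text{for all }e,\ l'. \tag{6}$$

Let $M=\lceil2/\delta\rceil$. Form a vector $k$ by listing, for every edge $e$ and every $z\in\{-1,1\}^\Sigma$, the number $z^\top b_{e_-}$ once and the number $z^\top b_{e_+}$ a total of $M$ times. These vectors $k$ form a subspace $\mathcal U\subseteq\mathbb R^N$ with $N\ge M$. A basis is computable in polynomial time.

If a labelling satisfies all edges, the corresponding coordinate vectors satisfy (6) and give (a).

In the other case, take $k\in\mathcal U$ with $\|k\|_\infty=1$. Then $\|b\|_1\le1$ at every vertex. Label the vertices independently, choosing $l$ with probability at least $|b(l)|$. By (6), the edge $e$ is satisfied with probability at least

$$\sum_{l'}|b_{e_+}(l')|\sum_{l:\ \pi_e(l)=l'}|b_{e_-}(l)|\ \ge\ |b_{e_+}|^2.$$

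Hence the mean of $|b_{e_+}|^2$ over the edges is at most $\delta/2$. The mean of $(z^\top b)^2$ over $z$ is $|b|^2$. Therefore $|k|^2/N\le1/(M+1)+\delta/2\le\delta$, which is (b). ∎

### 3.1 What the convex design retains

**Proposition 1.** Suppose Assumptions 1 and 2 hold. Let $\bar{\mathcal Q}\succeq0$ satisfy $\mathcal Q\preceq\bar{\mathcal Q}\preceq\mathcal Q+\theta\Xi$; one such choice is $\bar{\mathcal Q}=\mathcal Q+\theta\Xi$. Then every certificate for $\bar{\mathcal Q}$ is a certificate for $\mathcal Q$ at the same level. Conversely, a certificate for $\mathcal Q$ at power $\gamma^2$ gives one for $\bar{\mathcal Q}$ at power $(1-\theta)\gamma^2$, with the same controller and the same $V$. In particular,

$$(1-\theta)\,\Gamma(\mathcal Q)\le\Gamma(\bar{\mathcal Q})\le\Gamma(\mathcal Q).$$

**Proof.** The first claim holds because the left side of (4) increases with $\mathcal Q$.

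For the second, put $J=V+\zeta^\top\mathcal Q\zeta$. Since $V\ge\zeta^\top\Xi\zeta$, Assumption 2 gives $J\ge(1-\theta)\zeta^\top\Xi\zeta$. Thus

$$(1-\theta)(V+\zeta^\top\bar{\mathcal Q}\zeta)\le(1-\theta)J+\theta(1-\theta)\zeta^\top\Xi\zeta\le J.$$

Replace $(\mathcal Q,\alpha,\gamma^2)$ by $(\bar{\mathcal Q},(1-\theta)\alpha,(1-\theta)\gamma^2)$. The coefficient of $|w|^2$ in (4) is unchanged, so the left side of (4) does not increase. ∎

Consequently, feasibility of (5) for $\bar{\mathcal Q}$ at power $(1-\theta)\gamma^2$ is a $(1-\theta)$-test. This answers (I).

### 3.2 A family of linear plants

We call an instance *basic* if it has rational data and satisfies the following conditions:

- the system is linear, $A$ is Hurwitz, and $C=I$;
- $\Xi\succ0$, $Q_2=0$, $Q_3=I$, and $0\preceq Q_1\preceq\theta\Xi$.

Its attack constraint is the quadratic monitor $\gamma^{-2}|a|^2+\zeta^\top Q_1\zeta\le1$. We now associate basic instances with a rational subspace $\mathcal U\subseteq\mathbb R^N$.

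**States and quadratic forms.** Fix a rational $c$ with $0<c\le(1-\theta)/200$, and put

$$\lambda=1-c,\qquad \delta=c^2/8,\qquad m=2N.$$

The state is $\zeta=(\eta,x,v)$, with blocks $\eta_j\in\mathbb C$ and $x_j,v_j\in\mathbb C^N$ for $j=1,\dots,m$. Its real dimension is $n=8N^2+4N$.

For a sequence $z=(z_1,\dots,z_m)$ of scalars or vectors, let $z_{\rm av}$ be its mean. Its unitary Fourier transform is

$$\hat z_l=\frac1{\sqrt m}\sum_{j=1}^me^{2\pi\mathrm ijl/m}z_j,\qquad l=0,\dots,m-1.$$

Writing $x_{j,p}$ for entry $p$ of $x_j$, define

$$\begin{aligned}
D(x)&=\sum_j|x_j-x_{\rm av}|^2=|x|^2-|\hat x_0|^2,\\
T(x)&=N\sum_{p=1}^N|\hat x_{p,p}|^2,\\
F(\eta,x)&=|\hat\eta_0|^2+\lambda D(x)+c\,T(x).
\end{aligned}\tag{7}$$

Note that $F(0,x)\le N|x|^2$.

**Monitors.** We use two choices of $\zeta^\top Q_1\zeta=q(x)$, each with an associated constant $\sigma\in(0,1)$:

$$\begin{aligned}
\text{(A)}\quad&\sigma=\theta\lambda(1-1/m),&&q(x)=\theta\lambda D(x);\\
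\text{(B)}\quad&\sigma=\frac{\theta\lambda}{4N^2},&&q(x)=2\sigma N\Big(\sum_{p=1}^N\mathrm{Re}\,(x_{2p-1,p}-x_{2p,p})\Big)^2.
\end{aligned}$$

Monitor (B) has rank one. In both cases,

$$0\le q(x)\le\theta\lambda D(x)\le|x|^2. \tag{8}$$

For (B), subtract $x_{\rm av}$ from every $x_j$, which does not change $q$, and apply the Cauchy–Schwarz inequality to the $m$ terms.

**Dynamics and safe set.** Set

$$\varepsilon=c\sigma,\qquad L=30N/\varepsilon^2,\qquad\omega=1000N^2/\varepsilon^4,\qquad h=2\pi/\omega.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal U$, which is a rational matrix. With the attack $a=(a^\eta,a^v)$, the plant is

$$\begin{aligned}
\dot\eta_j&=(\mathrm i\omega j-1)\eta_j+a^\eta_j,\\
\dot x_j&=(\mathrm i\omega j-L)x_j+L\Pi v_j,\\
\dot v_j&=(\mathrm i\omega j-L)v_j+u_j+a^v_j.
\end{aligned}\tag{9}$$

It is stable, so the primary controller can be zero. As in [14], the attack enters every actuator channel, while the secondary controller has access to some of them.

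Choose a rational symmetric matrix $\Xi$ such that

$$F(\eta,x)+\varepsilon|\zeta|^2\le\zeta^\top\Xi\zeta\le F(\eta,x)+2\varepsilon|\zeta|^2. \tag{10}$$

It suffices to round the matrix of $F+\frac32\varepsilon|\zeta|^2$ entrywise to accuracy $\varepsilon/(2n)$. By (8) and (10), the instance is basic. For fixed $\theta$ and $c$, it is computable in polynomial time, and its entries are polynomially bounded in $N$.

**Remark 3.** The construction works as follows. The controller can reduce the attack budget only by making $x$ large. Once per period the attacked oscillators $\eta_j$ line up, and safety then forces the vectors $x_j$ to be nearly equal. At $N$ other instants, $T$ inspects the entries of their common value. The rotation is too fast for the controller to change that value between inspections. It therefore needs a vector of $\mathcal U$ with a large Euclidean norm and no large entry.

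Let $\Phi(t)$ multiply block $j$ by $e^{\mathrm i\omega jt}$, so that $\Phi(h)=I$. Write $\langle\cdot\rangle$ for the mean over $t\in[0,h]$. Orthogonality of distinct positive frequencies gives

$$\langle q(\Phi(t)x)\rangle=
\begin{cases}\sigma|x|^2&\text{for (A)},\\[2pt]
\sigma N\sum_j|x_{j,\lceil j/2\rceil}|^2&\text{for (B)}.\end{cases}\tag{11}$$

**Proposition 2.** Suppose $\mathcal U$ contains some $k\in\{-1,1\}^N$. For either monitor, a static controller certifies every level $\gamma$ with

$$\gamma^{-2}\ge1-\sigma+30\varepsilon.$$

**Proof.** We bound a tracking error, average the monitor, and then check the two conditions of Definition 1.

*Tracking error.* Put $\kappa=k/\sqrt N$ and use the controller $u_j=L\kappa\eta_j$. Write $\kappa\eta$ for the sequence $(\kappa\eta_j)_j$, and set

$$e=v-\kappa\eta,\qquad f=x-\kappa\eta,\qquad g=a^\eta-\eta,$$

$$E=|e|^2+|f|^2,\qquad Z=|\eta|^2+|a|^2.$$

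Since $\Pi\kappa=\kappa$,

$$\dot e_j=(\mathrm i\omega j-L)e_j-\kappa g_j+a^v_j,\qquad
\dot f_j=(\mathrm i\omega j-L)f_j+L\Pi e_j-\kappa g_j.$$

Using $2|e||f|\le E$ and $(\sqrt2|g|+|a^v|)^2\le5Z$, we obtain

$$\dot E\le-LE+2\sqrt E\,(\sqrt2|g|+|a^v|)\le-\frac L2E+\frac{10}LZ. \tag{12}$$

*Averaging.* Let $r(\eta)=q(\kappa\eta)-\sigma|\eta|^2$. By (8), $|r(\eta)|\le|\eta|^2$. By (11) and $\kappa_p^2=1/N$, we have $\langle r(\Phi(t)\eta)\rangle=0$. Define the quadratic form

$$W(\eta)=\frac1h\int_0^ht\,r(\Phi(t)\eta)\,dt.$$

It satisfies $|W(\eta)|\le\frac h2|\eta|^2$. Integration by parts shows that its derivative along the rotation $\Phi$ is $r$. The remaining part of $\dot\eta$ is $g$, so

$$\dot W\le r(\eta)+h|\eta||g|\le r(\eta)+2hZ. \tag{13}$$

Now choose

$$\alpha=\frac1{1-\sigma+14\varepsilon},\qquad\mu=\frac{3N}\varepsilon,\qquad
V=(1+12\varepsilon)|\eta|^2+\alpha W(\eta)+\mu E.$$

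Since $14\varepsilon\le\sigma<1$, we have $1\le\alpha\le1/(14\varepsilon)$. Moreover, $\alpha h\le\varepsilon$ and $10\mu/L=\varepsilon$. It follows that

$$(1+\tfrac{23}2\varepsilon)|\eta|^2+\mu E\le V\le(1+13\varepsilon)|\eta|^2+\mu E. \tag{14}$$

In particular, $V$ is positive definite.

*Containment.* Parseval's identity and $N\kappa_p^2=1$ give

$$F(\eta,\kappa\eta)=|\hat\eta_0|^2+\lambda(|\eta|^2-|\hat\eta_0|^2)+c\sum_{p=1}^N|\hat\eta_p|^2\le|\eta|^2.$$

By Young's inequality, $F(\eta,x)\le(1+\varepsilon)|\eta|^2+(1+1/\varepsilon)NE$. Also $|\zeta|^2\le5|\eta|^2+2E$. From (10) and (14),

$$\zeta^\top\Xi\zeta\le(1+11\varepsilon)|\eta|^2+(\mu-1)E\le V.$$

*Dissipation.* We have $\frac d{dt}|\eta|^2\le|a|^2-|\eta|^2$. Together with (12) and (13), this yields

$$\dot V\le(1+12\varepsilon)(|a|^2-|\eta|^2)+\alpha r(\eta)+3\varepsilon Z-\tfrac12\mu LE.$$

Young's inequality and (8) give

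$$q(x)\ge q(\kappa\eta)-\varepsilon|\eta|^2-E/\varepsilon=r(\eta)+(\sigma-\varepsilon)|\eta|^2-E/\varepsilon.$$

The left side of (4) is $\dot V+\alpha(V-q(x)-\gamma^{-2}|a|^2)$. The terms in $r$ cancel, and by (14) it is at most

$$\begin{aligned}
&\big[-1-9\varepsilon+\alpha(1-\sigma+14\varepsilon)\big]|\eta|^2
+\big[1+15\varepsilon-\alpha\gamma^{-2}\big]|a|^2\\
&\qquad+\big[\alpha(\mu+1/\varepsilon)-\tfrac12\mu L\big]E.
\end{aligned}$$

The first bracket equals $-9\varepsilon$. The second is at most $-\varepsilon$, because $\alpha\gamma^{-2}\ge1+16\varepsilon\alpha$. The third is at most $-\mu L/4$, because $\alpha(\mu+1/\varepsilon)\le\mu/(7\varepsilon)\le\mu L/4$. This proves (4). ∎

**Proposition 3.** Suppose $|k|^2\le\delta N\|k\|_\infty^2$ for all $k\in\mathcal U$. For either monitor, the level

$$\gamma=1+\tau,\qquad\tau=\frac{32\varepsilon}{1-\theta},$$

is indefensible.

**Proof.** Note that $\tau\le0.16\,\sigma<1$. Use the attack law

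$$a^\eta_j=\gamma\sqrt{\frac{1-q(x)}m}\;e^{\mathrm i\omega jt},\qquad a^v=0. \tag{15}$$

On the safe set $q\le\theta$, so this law is smooth there and satisfies (3) with equality.

Suppose that some input $u(\cdot)$ keeps the solution from the origin safe for all time. The real and imaginary parts of each $x_j(t)$ lie in $\mathcal U$. Furthermore, $\eta_j(t)=s(t)e^{\mathrm i\omega jt}/\sqrt m$, where

$$\dot s=-s+\gamma\sqrt{1-q(x)},\qquad s(0)=0. \tag{16}$$

We show that $s$ grows by a fixed amount in every period.

Fix an integer $\nu\ge0$, and write $z=x(\nu h)$ and $s_\nu=s(\nu h)\ge0$. At time $\nu h$ we have $\hat\eta_0=s_\nu$. Safety therefore implies

$$s_\nu^2+\lambda D(z)\le1. \tag{17}$$

*The input has little effect within one period.* By (10), $|x|$ and $|v|$ are at most $\varepsilon^{-1/2}$. By (9), the derivative of $\Phi(-t)x(t)$ then has norm at most $2L\varepsilon^{-1/2}$, regardless of $u$. Hence

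$$|x(\nu h+t)-\Phi(t)z|\le2Lh\varepsilon^{-1/2}\le\varepsilon/N,\qquad0\le t\le h. \tag{18}$$

By (8), the seminorm $\sqrt q$ is $1$-Lipschitz. Since $q\le1$ along the trajectory, (18) gives

$$q(x(\nu h+t))\le q(\Phi(t)z)+2\varepsilon. \tag{19}$$

*The common part of the $z_j$ is small.* For $p\in\{1,\dots,N\}$, take $t=h(1-p/m)$. The Fourier coefficient of $\Phi(t)z$ with index $p$ is exactly $\hat z_0$. Safety at time $\nu h+t$ gives $cT\le1$, so by (18),

$$|\hat z_{0,p}|\le(cN)^{-1/2}+\varepsilon/N\le2(cN)^{-1/2}.$$

Applying the hypothesis to the real and imaginary parts of $\hat z_0$, we get

$$|\hat z_0|^2\le2\delta N\cdot\frac4{cN}=c. \tag{20}$$

*The attack budget stays large.* Put

$$M_\nu=\Big\langle\sqrt{1-q(x(\nu h+t))}\Big\rangle,\qquad b_\nu=1-\theta+\theta s_\nu^2.$$

We claim that

$$M_\nu^2\ge b_\nu-8\varepsilon. \tag{21}$$

For monitor (A), use (17), (20) and $\theta\lambda\le2\sigma$. For every $t$,

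$$q(\Phi(t)z)\le\theta\lambda|z|^2=\theta\lambda\big(D(z)+|\hat z_0|^2\big)\le\theta(1-s_\nu^2)+2\varepsilon.$$

Together with (19), this proves (21).

For monitor (B), write $z_j=z_{\rm av}+(z_j-z_{\rm av})$ in (11). Each entry of $z_{\rm av}$ occurs twice, and $2|z_{\rm av}|^2=|\hat z_0|^2/N$. Thus

$$\langle q(\Phi(t)z)\rangle\le2\sigma|\hat z_0|^2+2\sigma ND(z)\le2\varepsilon+\tfrac\theta2(1-s_\nu^2).$$

Along the trajectory $\sqrt{1-q}\ge1-q$, so $M_\nu^2\ge(1-\langle q\rangle)^2\ge1-2\langle q\rangle$. Now (19) again gives (21).

*Growth of $s$.* By (17), $b_\nu\ge\max\{1-\theta,s_\nu^2\}$. In particular, $8\varepsilon=\tau(1-\theta)/4\le\tau b_\nu/4$. Hence

$$\gamma M_\nu\ge(1+\tau)(1-\tfrac\tau4)\sqrt{b_\nu}\ge(1+\tfrac\tau2)\sqrt{b_\nu}\ge s_\nu+\tfrac\tau2(1-\theta)=s_\nu+16\varepsilon.$$

Since $\dot s\le\gamma\le2$, we have $s\le s_\nu+2h$ during the period. Integrating (16) gives

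$$s_{\nu+1}-s_\nu\ge h(\gamma M_\nu-s_\nu-2h)\ge h(16\varepsilon-2h)\ge h\varepsilon.$$

This holds for every $\nu$, which contradicts (17). ∎

### 3.3 Hardness of secondary controller synthesis

We can now answer (II).

**Theorem 1.** Fix rational numbers $\theta\in(0,1)$ and $\gamma_0,\gamma_1$ with

$$1<\gamma_0<\gamma_1<(1-\theta)^{-1/2}.$$

For basic instances, it is NP-hard to distinguish between the following cases:

(Y) the level $\gamma_1$ is certified by a static linear controller;

(N) the level $\gamma_0$ is indefensible.

**Proof.** Choose a rational $c\in(0,(1-\theta)/200]$ so small that

$$1+\frac{32c}{1-\theta}\le\gamma_0,\qquad1-\theta+32c\le\gamma_1^{-2}.$$

Take an instance of Lemma 1 with $\delta=c^2/8$, and build the plant of Section 3.2 with monitor (A). Since $1/m\le c$,

$$\sigma-30\varepsilon\ge\theta(1-c)^2(1-30c)\ge\theta-32c.$$

In case (a) of Lemma 1, Proposition 2 gives (Y). In case (b), Proposition 3 gives (N), because $\varepsilon\le c$. ∎

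**Corollary 1.** Fix a rational $\theta\in(0,1)$ and $\rho\in(1-\theta,1]$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $\rho$-test under Assumptions 1 and 2, even for basic instances.

**Proof.** Choose the levels in Theorem 1 so that $\gamma_0^2\le\rho\gamma_1^2$. A $\rho$-test at level $\gamma_1$ accepts in case (Y) and rejects in case (N). ∎

**Remark 4.** The test of Section 3.1 involves a search over scalar multipliers and the numerical solution of LMIs. Neither step causes the hardness.

In Proposition 2, $\alpha$ is known from the construction. The gain, the matrix of $V$ and its inverse are polynomially bounded, and both certificate inequalities have inverse-polynomial margins. For basic instances with such a static certificate, Proposition 1 with $\bar{\mathcal Q}=0$ gives a solution $(X,\tilde K)$ of

$$\mathrm{He}(AX+B_s\tilde K)+(1-\theta)\alpha X+\gamma^2\alpha^{-1}BB^\top\prec0,\qquad0\prec X\prec\Xi^{-1},$$

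again with polynomial size and inverse-polynomial margins. The ellipsoid method [10] finds a solution in polynomial time, and $u=\tilde KX^{-1}\zeta$ certifies the power $(1-\theta)\gamma^2$. On this class, with $\alpha$ supplied, the fraction $1-\theta$ is thus attained in polynomial time and every larger constant fraction is NP-hard.

The next result shows that a single negative eigenvalue of $\mathcal Q$ already causes hardness.

**Theorem 2.** Fix any rational $\theta\in(0,1)$. It is NP-hard to distinguish (Y) from (N) for basic instances with $\operatorname{rank}Q_1=1$, where the levels are part of the input and satisfy

$$\frac{\gamma_1}{\gamma_0}\ge1+\frac\theta{4n}.$$

**Proof.** Use Lemma 1 and monitor (B), with $c=(1-\theta)/200$. Set $\gamma_0=1+\sigma/6$ and $\gamma_1=1+\sigma/3$.

We have $1-\sigma+30\varepsilon\le1-0.85\,\sigma$ and $\gamma_1^2\le1+0.78\,\sigma$. The product of these bounds is less than one, so Proposition 2 gives (Y) in case (a). In case (b), Proposition 3 gives (N), since $\tau=0.16\,\sigma<\sigma/6$.

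Finally, $n\ge8N^2$ implies $\sigma\ge2\theta\lambda/n$. Therefore $\gamma_1/\gamma_0\ge1+\sigma/7\ge1+\theta/(4n)$. ∎

If $Q_1=0$, the LMIs (5) separate (Y) from (N) whenever $\gamma_0\le\gamma_1$. The hardness in Theorem 2 therefore comes from the sign of $\mathcal Q$, and not from the difficulty of computing reachable sets.

### 3.4 Optimization perspectives

One can also keep the attack level fixed and minimize the size of the safe set, in the spirit of [14, Example 2]. For a basic instance, apply Proposition 1 with $\bar{\mathcal Q}=0$ and multiply $V$ by $1-\theta$. This shows that if $\gamma$ is certified, then the convex design certifies the same level for the safe set dilated by $(1-\theta)^{-1/2}$. For $\theta\le1/2$, this dilation is also optimal.

**Corollary 2.** Fix rational numbers $\theta\in(0,\frac12]$ and $R,\gamma$ with $1<R<\gamma<(1-\theta)^{-1/2}$. It is NP-hard to distinguish basic instances in which $\gamma$ is certified for $\mathcal E(\Xi)$ from those in which $\gamma$ is indefensible for $R\,\mathcal E(\Xi)$.

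**Proof.** Put $\theta'=R^2\theta<1$. Build the instance of Section 3.2 with parameter $\theta'$ and monitor (A), and denote its data by $q'$, $\sigma'$ and $\varepsilon$. Replace the monitor by $q=q'/R^2$. The resulting instance is basic for $\theta$.

The proof of Proposition 2 uses three properties of the monitor: $0\le q\le|x|^2$, the identity (11), and $14\varepsilon\le\sigma<1$. They hold with $\sigma=\sigma'/R^2$, because $R^2<2$. As $c\to0$ with $N\ge1/\delta$, the number $1-\sigma+30\varepsilon$ tends to $1-\theta$. So $\gamma$ is certified in case (a) of Lemma 1, if $c$ is small.

In case (b), divide $\zeta$, $a$ and $u$ by $R$. The dynamics are unchanged and the dilated safe set becomes $\mathcal E(\Xi)$. The attack constraint becomes $|a|^2\le(\gamma/R)^2(1-q'(x))$. Since $\gamma/R>1$, Proposition 3 applies for small $c$. ∎

## 4 Case Study

We first show that the loss in Proposition 1 occurs in dimension one. Consider

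$$\dot\zeta=-\zeta+a,\qquad\Xi=1,\qquad a^2\le\gamma^2(1-\theta\zeta^2),$$

with no secured input. For $V=\zeta^2$ and $\alpha=1/(1-\theta)$, the left side of (4) is

$$-\zeta^2+2\zeta a-\frac{a^2}{(1-\theta)\gamma^2}.$$

Every power below $1/(1-\theta)$ is therefore certified. After any replacement of $\mathcal Q=-\theta$ by $\bar{\mathcal Q}\ge0$, the constant attack $a=\gamma$ is admissible, and it violates safety if $\gamma>1$. Hence every enlargement that enforces the sign condition retains at most the fraction $1-\theta$.

The second example shows that the nonconvexity belongs to the safety problem itself. In Section 3.2, take monitor (A) with

$$\theta=0.9,\qquad c=10^{-4},\qquad N=100,\qquad\mathcal U=\operatorname{span}\{(1,\dots,1)\}.$$

Then $1-\sigma+30\varepsilon<0.108<1/9$. By Proposition 2, both controllers

$$u_j=\pm\frac{L}{10}\,(1,\dots,1)^\top\eta_j$$

certify the level $\gamma=3$. Their average is $u=0$. Under that input and the attack (15), we have $x\equiv0$ and $s(t)\to\gamma$, so safety fails at every level $\gamma>1$. Neither safe controller acts on $\eta$. Both achieve safety by making the attack more visible to the monitor.

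## 5 Conclusions

We have determined the cost of the sign condition in the secondary safety design of [14]. When the attack budget on the safe set stays above a fraction $1-\theta$ of its value at the origin, the convex design retains that fraction of the certified attack power. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time design guarantees a larger constant fraction, even with nonlinear controllers and full state information.

The positive guarantee is relative to the best ellipsoidal certificate, which may itself be conservative. The hardness results are worst-case statements in which the numbers of states and inputs grow. We leave open whether monitors of bounded rank admit an approximation scheme, and whether the threshold persists with a single secured actuator.
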